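# Certifying Verbatim LLM Text Beyond the Watermark Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing confidence bounds measure a language model's contribution to a document by counting the tokens that retain a watermark signal. Such bounds can stay far below the truth even on long, unedited passages. We ask how much more can be certified from the fact that a retained signal also vouches for the $m$ tokens that seeded it. If a fraction $\rho$ of an unedited passage can pass for null, signal counts certify at most $1-\rho$ of it. We show that the exact limit for verbatim text is $1-\rho^{m+1}$. A count of runs of negative signs attains the corresponding limit among sign-based methods, with finite-sample validity for all token sets at once. For every pivot law and passage length, we determine the smallest achievable number of uncertified tokens up to a factor $O(m+1)$. For discrete pivots, we find the sharp context length at which every token can be certified. When signal placement may depend on earlier pivots, the limit changes and is given by Spitzer's identity.

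*Keywords:* Context window; partial identification; simultaneous confidence bounds; success runs; text watermarking.

## 1 Introduction

A reader of a mixed-source document may want to know how much of a passage was taken from a large language model (LLM). He, Zhao, Sun and Xia (2026) answer with structure-adaptive closed testing (SACT), which bounds the number of retained watermark signals in any selected set. In their database-recovery review, 97.5% of 1,868 selected tokens retain the signal, and SACT certifies 36.1%. Under the pivot law they fit, we show that no bound on the signal count with the same sign-flip guarantee can exceed 44.7% in the limit.

Two features of watermarking offer a way past this ceiling.

First, a signal survives only if the $m$ preceding tokens match the context used at generation. One signal therefore accounts for $m+1$ tokens of verbatim text, and one foreign token leaves $m+1$ consecutive null positions.

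Second, the ceiling arises because many watermarked pivots can individually be explained as null. Far fewer runs of $m+1$ consecutive pivots can be explained in this way.

On an unedited passage, the signal fraction and the verbatim fraction both equal one, but they are not equally easy to certify. We determine how much verbatim text can be certified and how the answer depends on $m$. With the fitted law above and $m=4$, the limit rises from 44.7% to 94.8%.

### 1.1 Contributions

1. *Simultaneous bounds on verbatim text.* We prove that consecutive positions are extremal in convex order for counts of overlapping runs. This calibrates finite-sample bounds under the same sign symmetry as SACT (Theorems 1 and 2).
2. *An exact limit.* We identify the limit of all sign-based bounds, allowing signal strength to vary by position, and show that our bounds attain it (Theorem 3).
3. *The role of context length.* We give finite-sample upper and lower limits for arbitrary pivots, and a sharp threshold for certifying a whole passage (Theorem 4 and Corollary 1).
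4. *The cost of adaptive placement.* We find the exact limit when each signal indicator may depend on earlier pivots (Theorem 5).

### 1.2 Related work

**Watermark proportions.** Li et al. (2025) and Chai and Wang (2026) study estimation of the signal proportion. The former show that it is not identifiable for green-list watermarks. SACT, CountScan (Chen, 2026) and FissionGuard (Wei et al., 2026) give finite-sample guarantees for numbers of signals or matches. Chen also derives exact limits on match counts in explicit writing protocols, and Ye (2026) bounds the share of watermarked documents in a corpus. The ceiling $1-\rho$ is the mixture identifiability bound of Genovese and Wasserman (2004). To our knowledge, the number of tokens covered by intact contexts has not been studied as a target of confidence bounds.

**Contexts and edits.** Longer contexts make detection less robust to editing (Kirchenbauer et al., 2024). Our results quantify a benefit on the other side of that trade-off. Xie et al. (2025) locate edits using window statistics for a specially designed watermark. We keep the watermark unchanged and bound the total amount of uncovered text.

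**Statistical tools.** For $m=0$, our statistic is the null-count estimator of Storey (2002). We extend bounds to arbitrary sets through reference families (Blanchard et al., 2020), and follow He et al. in learning structure from magnitudes. The proofs also use concordance comparison (Tchen, 1980) and posterior matching (Shayevitz and Feder, 2011).

Section 2 defines the target. Section 3 constructs and illustrates the bounds, Section 4 states the theory, and Section 5 concludes. Proofs are in Appendix A.

## 2 Verbatim Text: Question and Framework

### 2.1 Covered tokens

Consider $n$ tokens and a watermark seeded by the $m$ preceding tokens, and put $b=m+1$. As in He et al., $\xi_j=1$ means that token $j$ comes from a watermarked step and keeps that step's seeding context. Let $\mathcal N=\{j:\xi_j=0\}$, and let $Y_j$ be the pivot, with null law $F_0$. Positions filtered for repeated contexts receive fresh draws from $F_0$, as do $m$ null positions appended to the document.

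Call $J_i=\{i,\ldots,i+m\}$ the *window* at $i$. Token $i$ is *covered* if $\xi_j=1$ for some $j\in J_i$. For $R\subseteq[n]$, define
$$
\mathcal U=\{i\in[n]:J_i\subseteq\mathcal N\},\qquad u(R)=|R\cap\mathcal U|.
$$
The covered count $|R|-u(R)$ is at least the signal count $|R\setminus\mathcal N|$. Setting $m=0$ in the definition recovers the signal count.

A covered token lies in a string of $b$ tokens that occurred verbatim during generation. Suppose the document consists of typed text and fragments pasted from model responses. Barring coincidental context matches, the covered tokens are exactly the tokens of the fragments of length at least $b$. If the model instead continues the author's own text, each continuation can also cover up to $m$ of the author's tokens. The target therefore measures authorship for pasted and edited responses, but not for token-by-token autocompletion.

### 2.2 Null models and validity

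We use three null models. None restricts the law of the nonnull pivots.

**Assumption P (pivots).** Given $\xi$ and the nonnull pivots, the null pivots are i.i.d. with law $F_0$.

**Assumption S (signs).** The pivots lie in $[0,1]$. Given $\xi$, the nonnull pivots and all magnitudes $|Y_j-1/2|$, the indicators $e_j=\mathbf 1\{Y_j<1/2\}$, $j\in\mathcal N$, are independent fair bits.

**Assumption A (adaptive placement).** For some filtration, $\xi_j$ is $\mathcal F_{j-1}$-measurable and $Y_j$ is $\mathcal F_j$-measurable. On $\{\xi_j=0\}$, the law of $Y_j$ given $\mathcal F_{j-1}$ is $F_0$.

Assumption P is Assumption 1 of He et al. It implies A, and it implies S when $F_0$ is uniform. Assumption S is the sign symmetry under which SACT is valid.

Fix $0<\alpha\le1/4$. A possibly randomized function $\bar u(R)$ of the pivots is *valid* under an assumption if $\Pr\{u(R)\le\bar u(R)\}\ge1-\alpha$ for every law of $(\xi,Y)$ satisfying it. It then certifies $(|R|-\bar u(R))_+$ covered tokens.

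## 3 Application to the Database-Recovery Setting

### 3.1 Constructing and computing the bounds

Count the windows whose signs are all negative:
$$
B(A)=\sum_{i\in A}\prod_{j\in J_i}e_j .
$$
An uncovered token contributes with probability $2^{-b}$, so a small count limits the number of uncovered tokens.

For $\lambda>0$, define $\psi(\lambda)=\log(2y)>0$, where $y$ is the unique root in $(0,e^\lambda)$ of
$$
\sum_{k=1}^m y^k+\frac{y^{m+1}}{1-e^{-\lambda}y}=1. \tag{1}
$$
Choose weights $w(A)\ge0$ on subsets of $[n]$, with total at most one. They may depend on the magnitudes in any way. Our bound is
$$
\widehat u(R)=\min_{A:\,w(A)>0}\left[\,|R\setminus A|+\inf_{\lambda>0}
\frac{\lambda B(A)+\log\{1/(\alpha w(A))\}}{\psi(\lambda)}\right]. \tag{2}
$$

For example, $w$ may be concentrated on a fitted active region. It may also be the law of a two-state Markov chain, such as the posterior of a hidden Markov model fitted to the magnitudes. In that case, the minimum over $A$ for each $\lambda$ is a Viterbi recursion. Restricting $\lambda$ to $G$ values preserves validity and costs $O(Gn)$ per query.

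### 3.2 Findings under the fitted model

He et al. use $m=4$ and fit $-\log Y_j\sim\mathrm{Gamma}(0.570,1)$ in active regions. This gives $\rho=2\Pr(Y_j<1/2)=0.553$. The figures below are calculations under this law with independent pivots. They are not a reanalysis of their document.

| Target | Null model | Limiting certified fraction of an unedited passage |
|---|---|---|
| Signals | S | $1-\rho=44.7\%$ |
| Covered tokens | A, with only signs observed | $71.0\%$ |
| Covered tokens | S | $1-\rho^5=94.8\%$ |

**Finite length.** An unedited passage of 1,868 tokens has about 3.0 negative windows on average. Suppose it has weight one, three such windows are observed, and $\alpha=0.05$. Since $\psi(0.8)=0.01189$, Equation (2) leaves at most 454 tokens uncertified and certifies 75.7%. Each unit of $\log(1/w)$ costs up to 85 further tokens, so concentrated weights matter at this length.

**Editing.** Suppose tokens are substituted independently at rate $\eta$, and the affected pivots become uniform. By Theorem 3 below, the limiting uncertified fraction is $\mathbb E\rho^{K}$, where $K$ counts the signals in a window $J_i$. A single edit at distance $k\le m$ from $i$ leaves $K=k$. Separating zero, one and several edits within distance $m$ gives
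$$
\mathbb E\rho^K\le\rho^b+\eta\frac{1+\rho}{1-\rho}+m(2m+1)\eta^2 .
$$
At $\eta=0.03$, at least 81% of the text is certifiable. The ceiling for signal counts is $(1-\rho)(1-\eta)^5=38.4\%$.

## 4 Theoretical Foundations

### 4.1 Calibration and simultaneous validity

The null law of $B(\mathcal U\cap A)$ depends on the unknown overlaps among the windows. The first result identifies the extremal arrangement.

**Theorem 1 (Consecutive positions are extremal).** *Let $(e_j)$ be independent fair bits, and let $U$ be a set of $k$ positions. For every convex $\varphi$,*
$$
\mathbb E\varphi\{B(U)\}\le\mathbb E\varphi\{B([k])\}.
$$
*Moreover, $\mathbb Ee^{-\lambda B(U)}\le e^{-k\psi(\lambda)}$ for every $\lambda>0$. No larger constant can replace $\psi(\lambda)$ for all $U$.*

**Theorem 2 (Simultaneous validity).** *Under Assumption S,*
$$
\Pr\{u(R)\le\widehat u(R)\text{ for every }R\subseteq[n]\}\ge1-\alpha .
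$$

Turning a sign negative can only increase (2). The guarantee therefore persists if the null signs are conditionally independent and negative with probability at least $1/2$. Substitutions bias Gumbel–max pivots in this direction (Chen, 2026; Ye, 2026).

### 4.2 The exact limit of sign-based bounds

Suppose the observed pivots are independent, with nondecreasing densities $h_j$ on $[0,1]$. Put
$$
\rho_j=2\Pr(Y_j<1/2),\qquad \mu(R)=\sum_{i\in R}\prod_{j\in J_i}\rho_j .
$$
This includes the idealized Gumbel–max watermark for any language model, conditionally on the text. A retained token that was generated with probability $p_j$ has a $\mathrm{Beta}(1/p_j,1)$ pivot (Fernandez et al., 2023), so $\rho_j=2^{1-1/p_j}$. A uniform null pivot has $\rho_j=1$.

**Theorem 3 (Exact limit under sign symmetry).**

*(i) Fix $R$. Every bound valid under Assumption S satisfies, for all $x>0$,*
$$
\Pr\big\{\bar u(R)\ge\mu(R)-\sqrt{2b\mu(R)x}\big\}\ge1-\alpha-e^{-x}.
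$$
*This holds even if validity is required only when $\mathcal N$ is a union of windows, which is the pattern left by substitutions.*

*(ii) Let $w_0\le w$ be nonrandom weights, and let $0<\delta\le\alpha$. With probability at least $1-\delta$, every $R$ with $w_0(R)>0$ satisfies*
$$
\sqrt{\widehat u(R)}\le\sqrt{\mu(R)}+2\sqrt{b2^b\log\{1/(\delta w_0(R))\}} .
$$

To compare the two parts, give half the weight to a chain that starts in state zero and switches with probability $1/n$. A union of $K$ passages then has $w_0(R)\ge n^{-2K}/8$ for $n\ge2$. Take $\delta=1/n$ and fix $m$. Then $\widehat u(R)\le\mu(R)+o(|R|)$ simultaneously over such unions with $|R|/(K\log n)\to\infty$. By (i), no valid bound improves on this to first order.

Part (i) with $m=0$ caps the certified signal count at $\sum_{j\in R}(1-\rho_j)$, to first order. This cap applies to SACT with any working model and any local sign test.

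### 4.3 General pivots and context length

Under Assumption P, bounds may use the full pivots. Consider an unedited passage $R=[L]$ whose pivots $Y_1,\ldots,Y_{L+m}$ are i.i.d. with an arbitrary law $F_1$. Let $u^*$ be the infimum of the $t\ge0$ for which some bound valid under P satisfies $\bar u([L])\le t$ with probability at least $1/2$ on this passage. The bound may be tuned to $F_1$, but it must remain valid for all nonnull laws.

For tests $\phi$ on one window, with values in $[0,1]$, define
$$
\pi(s)=\sup\{\mathbb E_0\phi:\mathbb E_1\phi\le s\},
$$
where $\mathbb E_i$ refers to i.i.d. pivots with law $F_i$. This is the Neyman–Pearson power for detecting the *absence* of the watermark.

**Theorem 4 (Finite-sample limits).** *For all $F_0$, $F_1$, $m$ and $L\ge b$,*
$$
\frac1{32\,\pi(b/L)}-3\;\le\;u^*\;\le\;\frac{2b\{2+\log(1/\alpha)\}}{\pi(b/L)} .
$$

**Corollary 1.** *Let $L\to\infty$.*

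*(i) Let $F_0$ be uniform, and let $-\log Y\sim\mathrm{Gamma}(\nu,1)$ under $F_1$, with $0<\nu<1$. For fixed $m$,*
$$
u^*\asymp L(\log L)^{-(m+1)(1-\nu)} .
$$

*(ii) Let $F_0\ne F_1$ have full support on a finite set, and let $b/\log L\to\kappa\in(0,\infty)$. With $D$ denoting Kullback–Leibler divergence,*
$$
\frac{\log(1+u^*)}{\log L}\to\min_Q\big[\kappa D(Q\|F_0)+\{1-\kappa D(Q\|F_1)\}_+\big].
$$
*The limit is positive if $\kappa D(F_0\|F_1)<1$. If $\kappa D(F_0\|F_1)>1$, then $u^*=0$ for all large $L$.*

Part (i) concerns the working family of He et al. The optimal uncertified fraction for signal counts, given by $m=0$, is raised to the power $m+1$. Part (ii) locates a threshold at context length $\log L/D(F_0\|F_1)$. Below it, polynomially many tokens remain uncertified. Above it, the verifier can exclude even one foreign token.

### 4.4 Adaptive signal placement

Let $F_0\ne F_1$ have full support on a finite set, as for signs or green-list indicators. Put $h=F_1/F_0$, $\rho=\min h$ and $\Lambda_k=\prod_{j=1}^kh(Y_j)$, with $\Lambda_0=1$. For signs, $\rho$ has the same value as before. Define $u_A^*$ like $u^*$, but require validity under Assumption A.

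**Theorem 5 (Exact cost of adaptivity).** *For fixed $m$, as $L\to\infty$,*
$$
\frac{u^*}{L}\to\rho^{m+1},\qquad
\frac{u_A^*}{L}\to a_m:=\rho\,\mathbb E_0\min_{0\le k\le m}\Lambda_k .
$$
*Writing $\mathrm{TV}$ for total variation distance, for $|s|<1$,*
$$
\sum_{m\ge0}a_ms^m=\rho\exp\Big[\sum_{k\ge1}\frac{s^k}{k}\{1-\mathrm{TV}(F_0^{\otimes k},F_1^{\otimes k})\}\Big]. \tag{3}
$$

For signal counts, the two null models have the same limit, since $a_0=\rho$. For covered tokens they differ, because an adaptive author can prolong a null run while its pivots happen to look watermarked. Even so, $a_m\le\rho\,\mathbb E_0\Lambda_m^{1/2}$ decays exponentially in $m$.

## 5 Conclusion

The seeding context lets a verifier certify more verbatim text than any bound on signal counts permits under the same null model. The gain needs no change to the watermark, and under sign symmetry a run count attains it to first order.

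The factor of order $b$ in Theorem 4 remains open. The procedures in Theorems 4 and 5 use $F_1$ for power, and their performance with an estimated law needs study. We have not evaluated the bounds on generated documents.

## Appendix A. Proofs

### A.1 Sums over windows

We use a standard coloring argument (Janson, 2004).

**Lemma 1.** *Let $(Z_j)$ be independent. Let $X=\sum_{i\in A}\phi_i(Z_{J_i})$ with $0\le\phi_i\le1$, and put $\mu=\mathbb EX$. For every real $t$,*
$$
\mathbb Ee^{tX/b}\le\exp\{(e^t-1)\mu/b\}.
$$
*For $x>0$, each of the events $X<\mu-\sqrt{2b\mu x}$ and $\sqrt X>\sqrt\mu+\sqrt{bx}$ has probability at most $e^{-x}$.*

*Proof.* Split $X=\sum_cX_c$ by the residue of $i$ modulo $b$. Each $X_c$ has independent terms in $[0,1]$, so $\mathbb Ee^{tX_c}\le\exp\{(e^t-1)\mathbb EX_c\}$. Hölder's inequality gives the first claim. The Poisson Chernoff bounds therefore apply to $X/b$. They give the lower tail as stated, and the upper threshold $\mu+\sqrt{2b\mu x}+bx/3\le(\sqrt\mu+\sqrt{bx})^2$. ∎

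### A.2 Proof of Theorem 1

*Step 1: Shorten one gap.* If $U$ is not an interval, write $U=U_1\cup U_2$ with $\max U_1=s$ and $\min U_2=s+g$, where $g\ge2$. Put $U'=U_1\cup(U_2-1)$. Finitely many such moves produce an interval, so it suffices to prove $\mathbb E\varphi\{B(U)\}\le\mathbb E\varphi\{B(U')\}$. If $g>b$, the two parts are independent before and after the move, and the laws agree.

Otherwise let $O=\{s+g-1,\ldots,s+m\}$ and $q=|O|\ge1$. Let $T$ and $T'$ be the numbers of leading and trailing ones in $O$, and let $T''$ be the number of trailing ones in $O+1$.

A window starting in $U_1$ meets $O$ in a prefix and has no coordinate to the right of $O$. A window starting in $U_2-1$ meets $O$ in a suffix and has no coordinate to its left. Hence
$$
B(U')=f_1(e_{\rm left},T)+f_2(e_{\rm right},T'),\qquad
B(U)=f_1(e_{\rm left},T)+f_2(e'_{\rm right},T''),
$$
where $f_1$ and $f_2$ are nondecreasing in their second arguments. Here $e_{\rm left}$, $e_{\rm right}$ and $e'_{\rm right}$ are the bits left of $O$, right of $O$ and right of $O+1$. In each expression, the left bits, the right bits and the pair of run lengths are independent.

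*Step 2: Compare the pairs.* The variables $T'$ and $T''$ have the same law. For $1\le a,c\le q$,
$$
\Pr(T\ge a,T'\ge c)=2^{-\min(a+c,q)}\ge2^{-\min(a+c,q+1)}=\Pr(T\ge a,T''\ge c).
$$
Fix common values of the outer bits and set $H(a,c)=\varphi\{f_1(a)+f_2(c)\}$. By convexity,
$$
\Delta(a,c)=H(a,c)-H(a-1,c)-H(a,c-1)+H(a-1,c-1)\ge0 .
$$
Telescoping gives
$$
H(T,T')=H(T,0)+H(0,T')-H(0,0)+\sum_{a,c=1}^q\Delta(a,c)\mathbf 1\{T\ge a,T'\ge c\},
$$
and likewise with $T''$. Thus $\mathbb EH(T,T'')\le\mathbb EH(T,T')$. Averaging over the outer bits proves the convex order.

*Step 3: Compute the exponent.* Let $M_k=\mathbb Ee^{-\lambda B([k])}$. Decreasing functions of independent bits are positively correlated (Harris, 1960), so $M_{k+l}\ge M_kM_l$. Fekete's lemma gives $M_k\le r^k$, where $r=\lim_k M_k^{1/k}$, and no smaller $r$ works for all $k$.

Track the current run of ones, capped at $m$. A zero resets the state and has weight $1/2$. A one has weight $1/2$ below state $m$ and weight $e^{-\lambda}/2$ at state $m$. Then $r$ is the Perron root of this primitive transfer matrix. Iterating the eigenvector equation from state zero until the first zero bit gives
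$$
\sum_{l\ge0}e^{-\lambda(l-m)_+}(2r)^{-(l+1)}=1 .
$$
This is (1) with $y=1/(2r)$, so $r=e^{-\psi(\lambda)}$. Applying the convex order to $\varphi(v)=e^{-\lambda v}$ completes the proof. ∎

### A.3 Proof of Theorem 2

Condition on $\xi$, the magnitudes and the nonnull pivots. This fixes $\mathcal U$ and $w$. For a set $A$ of positive weight, put
$$
k=u(A),\qquad x=\log\frac1{\alpha w(A)},\qquad f(v)=\inf_{\lambda>0}\frac{\lambda v+x}{\psi(\lambda)} .
$$
Since $f$ is nondecreasing, $k>f\{B(A)\}$ implies $k>f\{B(\mathcal U\cap A)\}$. If the latter is possible, let $v^*$ be the largest integer in $[0,k]$ with $f(v^*)<k$. Choose $\lambda$ with $\lambda v^*+x<k\psi(\lambda)$. By Markov's inequality and Theorem 1,
$$
\Pr\{B(\mathcal U\cap A)\le v^*\}\le e^{\lambda v^*-k\psi(\lambda)}\le\alpha w(A).
$$
Summing over $A$ shows that all reference bounds hold with probability at least $1-\alpha$. Finally, $u(R)\le|R\setminus A|+u(A)$ for all $R$ and $A$. ∎

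### A.4 Proof of Theorem 3

*(i)* Put $\tilde h_j(y)=\min\{h_j(y),h_j(1-y)\}$. This function is symmetric about $1/2$, and it has integral $\rho_j$ because $h_j$ is nondecreasing. Given $Y$, set $\xi'_j=0$ independently with probability $\tilde h_j(Y_j)/h_j(Y_j)$, and set $\xi'_j=1$ otherwise.

Given $\xi'$, the pivots are independent, and those with $\xi'_j=0$ have symmetric densities. Let $\mathcal N$ be the union of the windows on which $\xi'$ vanishes. Given $\xi'$, the magnitudes and the pivots outside $\mathcal N$, the signs on $\mathcal N$ are independent and fair. As $\mathcal N$ is a function of $\xi'$, Assumption S holds with null set $\mathcal N$. The marginal law of $Y$ is unchanged.

Validity therefore gives, with probability at least $1-\alpha$,
$$
\bar u(R)\ge\sum_{i\in R}\prod_{j\in J_i}\mathbf 1\{\xi'_j=0\}.
$$
The right side has mean $\mu(R)$, and Lemma 1 bounds its lower tail.

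*(ii)* Apply Lemma 1 with $t=-b\lambda$ to $B([k])$ for fair bits, and let $k\to\infty$. This gives
$$
\psi(\lambda)\ge\frac{2^{-b}(1-e^{-b\lambda})}{b}\ge\frac{2^{-b}\lambda}{1+b\lambda}.
$$
Consequently,
$$
\inf_{\lambda>0}\frac{\lambda v+x}{\psi(\lambda)}\le2^b\inf_{\lambda>0}(v+x/\lambda)(1+b\lambda)=2^b(\sqrt v+\sqrt{bx})^2. \tag{4}
$$
Put $x_R=\log\{1/(\delta w_0(R))\}$, which is at least $\log\{1/(\alpha w(R))\}$. Since $\mathbb EB(R)=2^{-b}\mu(R)$, Lemma 1 and a union bound show that, with probability at least $1-\delta$,
$$
\sqrt{B(R)}\le\sqrt{2^{-b}\mu(R)}+\sqrt{bx_R}\quad\text{whenever }w_0(R)>0 .
$$
Take $A=R$ in (2) and use (4). ∎

### A.5 Proof of Theorem 4

Write $\pi_*=\pi(b/L)$.

*Upper bound.* Choose a Neyman–Pearson test with $\mathbb E_1\phi\le b/L$ and $\mathbb E_0\phi=\pi_*$. Put $X=\sum_{i\le L}\phi(Y_{J_i})$. Under P, condition on $\xi$ and apply Lemma 1 with $t=-1$ to the terms with $i\in\mathcal U$. With probability at least $1-\alpha$,
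$$
X\ge(1-e^{-1})\pi_*u([L])-b\log(1/\alpha).
$$
Hence $\bar u=2\{X+b\log(1/\alpha)\}/\pi_*$ is valid. On the unedited passage, $\mathbb EX\le b$, so $X\le2b$ with probability at least $1/2$.

*Lower bound.* Write $P_i=F_i^{\otimes b}$, $s=b/(16L)$ and $r=s/\pi(s)\le1$. The function $\pi$ is nonnegative, nondecreasing and concave. Thus $r\pi(x)\le s$ for $x\le s$, and $r\pi(x)\le x$ for $x\ge s$. The measure $(rP_0-P_1)_+$ therefore has mass
$$
\sup_\phi(r\mathbb E_0\phi-\mathbb E_1\phi)\le s .
$$
The measure $(P_1-rP_0)_+$ has mass at least $1-r$. Let $G$ be its normalization, or any law if the mass is zero. Then
$$
rP_0+(1-r)G\le P_1+(rP_0-P_1)_+,
$$
so this mixture is within total variation distance $s$ of $P_1$.

Take the $M=\lceil L/b\rceil$ disjoint windows $J_1,J_{b+1},\ldots$. Independently make each window null, with law $P_0$, with probability $r$. Otherwise make it nonnull, with law $G$. Give any remaining positions independent nonnull $F_1$ pivots.

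This model satisfies P, and its pivot law is within $Ms\le1/8$ of the unedited law. Its number $N$ of null windows among the $M$ is $\mathrm{Binomial}(M,r)$, with $N\le u([L])$ and $Mr\ge1/(16\pi_*)$.

Suppose a valid bound is at most $t$ with probability at least $1/2$ on the unedited passage. In the model just constructed,
$$
\tfrac18\le\tfrac12-\tfrac18-\alpha\le\Pr(N\le t)\le2^t\,\mathbb E2^{-N}\le2^te^{-Mr/2}.
$$
Hence $t\ge Mr/2-3\ge1/(32\pi_*)-3$. ∎

### A.6 Proof of Corollary 1

*(i)* Under $F_0$, the variables $T_j=-\log Y_j$ are standard exponential. The likelihood ratio of a window is $C\prod_jT_j^{\nu-1}$, with $C=\Gamma(\nu)^{-b}$. Put $a=b(1-\nu)$.

The event $\{\min_jT_j>t\}$ has null probability $e^{-bt}$ and $F_1$-probability at most $Ct^{-a}e^{-bt}$. Choose $t$ so that the last expression equals $s$. Then $t\sim\log(1/s)/b$ as $s\to0$, and $\pi(s)\ge st^a/C$.

Conversely, $\{\max_jT_j>2\log(1/s)\}$ has null probability at most $bs^2$. Off this event, the likelihood ratio is at least $C\{2\log(1/s)\}^{-a}$. So $\pi(s)\le bs^2+s\{2\log(1/s)\}^a/C$. Thus $\pi(s)\asymp s\log^a(1/s)$, and Theorem 4 applies.

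*(ii)* There are $b^{O(1)}$ type classes $\mathcal T_Q$, and $P_i(\mathcal T_Q)=\exp\{-bD(Q\|F_i)+O(\log b)\}$ uniformly in $Q$ (Cover and Thomas, 2006, Ch. 11). The likelihood ratio is constant on each class. A test with $\mathbb E_1\phi\le s$ thus collects null mass at most
$$
P_0(\mathcal T_Q)\min\{1,s/P_1(\mathcal T_Q)\}
$$
from class $Q$, and a test supported on that class attains this amount. By continuity in $Q$, $\pi(b/L)=L^{-\gamma+o(1)}$, where $\gamma$ is the stated minimum. This is the strong-converse calculation of Han and Kobayashi (1989). Theorem 4 now gives the limit. The minimum is attained, and it vanishes only if $Q=F_0$ and $\kappa D(F_0\|F_1)\ge1$.

Suppose $\kappa D(F_0\|F_1)>1$. Stein's lemma gives a window event $E$ with $P_0(E)\ge1-\alpha$ and $P_1(E)=e^{-bD(F_0\|F_1)+o(b)}=o(1/L)$. Report $\bar u=0$ if no window lies in $E$, and $\bar u=L$ otherwise. If some token is uncovered, the window of the first such token lies in $E$ with probability at least $1-\alpha$, so the bound is valid. On the unedited passage, it is zero with probability tending to one. ∎

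### A.7 Proof of Theorem 5

Choose $y_*$ with $h(y_*)=\rho$, and put $G=(F_1-\rho F_0)/(1-\rho)$. To prove that a limit is at least $a$, it suffices, for each $\epsilon>0$, to construct an admissible model with i.i.d. $F_1$ pivots and $u([L])\ge(a-\epsilon)L$ with probability tending to one. Every valid bound is then at least $(a-\epsilon)L$ with probability $1-\alpha-o(1)>1/2$.

*Step 1: The limit under P.* Make positions null independently with probability $\rho$, and give nonnull pivots the law $G$. The pivots are i.i.d. $F_1$, and $u([L])/L\to\rho^b$ in probability.

For the reverse inequality, let $X$ count the windows with all pivots equal to $y_*$. By Lemma 1, $\{X+\sqrt{2bL\log(1/\alpha)}\}/F_0(y_*)^b$ is valid. On the unedited passage it equals $\rho^bL+o_P(L)$.

*Step 2: An adaptive author attaining $a_m$.* We use posterior matching. Let $V_1$ be uniform on $[0,1]$. At time $j$:

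- If $V_j\le\rho$, set $\xi_j=0$, draw $Y_j\sim F_0$, and put $V_{j+1}=V_j/h(Y_j)$.
- Otherwise, set $\xi_j=1$, draw $Y_j\sim G$, and draw $V_{j+1}$ uniformly from $(\rho/h(Y_j),1]$.

Assumption A holds with $\mathcal F_j=\sigma(V_{\le j+1},Y_{\le j})$.

Suppose $V_j$ is uniform and independent of $Y_{<j}$. Then $Y_j$ has law $F_1$ given $Y_{<j}$. Given also $Y_j=y$, the first case has probability $\rho/h(y)$ and makes $V_{j+1}$ uniform on $[0,\rho/h(y)]$. The second case makes it uniform on the rest of $[0,1]$. So $V_{j+1}$ is uniform and independent of $Y_{\le j}$. By induction, the pivots are i.i.d. $F_1$.

Along a string $y_1,\ldots,y_m$ of pivots starting at $i$, the window $J_i$ is null exactly when $V_i\le\rho\prod_{l\le k}h(y_l)$ for all $0\le k\le m$. These pivots are then drawn from $F_0$. Summing over strings gives $\Pr(i\in\mathcal U)=a_m$.

Now restart the construction independently every $M$ steps. The law of large numbers gives $u([L])/L\ge(1-m/M)a_m-o_P(1)$. Since $M$ is arbitrary, $\liminf u_A^*/L\ge a_m$.

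*Step 3: A valid bound attaining $a_m$.* Let $E_k$ be the set of strings of length $k$ with $\Lambda_k<\Lambda_l$ for all $l<k$. Let $E'_l$ be the set of strings of length $l$ whose partial likelihood ratios are all at least one. Both sets contain the empty string at length zero. Put $q_l=F_0^{\otimes l}(E'_l)$.

The sets $E_k\times E'_{m-k}$, $0\le k\le m$, partition the strings of length $m$ by the first index at which $\Lambda$ is smallest. Define
$$
T_i=\sum_{k=0}^m\mathbf 1\{(Y_i,\ldots,Y_{i+k-1})\in E_k\}\,q_{m-k}\,\frac{\mathbf 1\{Y_{i+k}=y_*\}}{F_0(y_*)} .
$$
Under A, successive conditioning for each string in $E'_{m-k}$ gives
$$
\begin{aligned}
&\Pr\{\xi_{i+k}=\cdots=\xi_{i+m}=0,\ (Y_{i+k},\ldots,Y_{i+m-1})\in E'_{m-k}\mid\mathcal F_{i+k-1}\}\\
&\qquad\le q_{m-k}\mathbf 1\{\xi_{i+k}=0\}
\le q_{m-k}\frac{\Pr(Y_{i+k}=y_*\mid\mathcal F_{i+k-1})}{F_0(y_*)} .
\end{aligned}
$$
Multiply by the indicator of $E_k$, which is $\mathcal F_{i+k-1}$-measurable. Then condition on $\mathcal F_{i-1}$ and sum over $k$. By the partition, $D_i=\mathbf 1\{i\in\mathcal U\}-T_i$ satisfies $\mathbb E(D_i\mid\mathcal F_{i-1})\le0$.

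Each $D_i$ is bounded and $\mathcal F_{i+m}$-measurable. Along each residue class modulo $b$, the $D_i$ are therefore bounded supermartingale differences. Azuma's inequality and a union bound over the classes show that $\sum_{i\le L}T_i+C\sqrt L$ is valid, for a constant $C=C(m,F_0,\alpha)$.

On the unedited passage,
$$
\mathbb E_1T_i=\rho\sum_{k=0}^m\mathbb E_0(\Lambda_k\mathbf 1_{E_k})\,q_{m-k}=\rho\,\mathbb E_0\min_{0\le k\le m}\Lambda_k=a_m .
$$
There the $T_i$ are bounded and $m$-dependent, so the bound equals $a_mL+o_P(L)$. Hence $\limsup u_A^*/L\le a_m$.

*Step 4: The generating function.* For a random walk with $S_0=0$ and $|s|<1$, Spitzer's (1956) identity states that
$$
\sum_{m\ge0}s^m\,\mathbb Ee^{-\max_{0\le k\le m}S_k}=\exp\Big\{\sum_{k\ge1}\frac{s^k}{k}\mathbb Ee^{-\max(S_k,0)}\Big\}.
$$
Take $S_k=-\log\Lambda_k$ under $F_0$. Since $\mathbb E_0\min(1,\Lambda_k)=1-\mathrm{TV}(F_0^{\otimes k},F_1^{\otimes k})$, this gives (3). ∎
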